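\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\title{LDAdam Tracks SGD: A Short Convergence Proof\\ from a Pathwise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the non-convex convergence theorem for LDAdam, the low-rank adaptive optimizer of Robert, Safaryan, Modoranu and Alistarh. We feed the gradients seen by LDAdam to a plain SGD recursion whose scalar step size is known one step in advance. A single telescoping sum shows that, on every sample path and at all times, the distance between the two trajectories is at most a constant times the learning rate. The usual descent argument for SGD then yields the theorem under the original assumptions and step size, with smaller leading constants. The same comparison removes one of the two leading terms from the known rate under the Polyak--{\L}ojasiewicz condition.
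\end{abstract}

\section{Introduction}

Adam \citep{kingma2015} stores two statistics for each trainable parameter, which is costly for large models. LDAdam \citep{robert2025} keeps these statistics in a moving subspace of small dimension, and uses error feedback to recover what the projections discard. Its main guarantee is that, on smooth non-convex objectives, the average squared gradient norm over $T$ steps is $\mathcal{O}(1/\sqrt T)$, as it is for uncompressed AMSGrad \citep{reddi2018}.

A proof has to deal with momentum, with compression, and with a preconditioner that rotates and depends on the current stochastic gradient. The original analysis absorbs the first two into virtual iterates. The preconditioner stays in their recursion, so its increments, and its correlation with the noise, must be followed through every term of the descent inequality.

\paragraph{Contributions.}
We remove all three effects before using the objective or taking an expectation. Let $\theta_t$ be the iterates of LDAdam, $g_t$ its stochastic gradients, $\eta$ its step size, and $h_t$ the smallest adaptive scaling factor it uses at step $t$. Define
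\begin{equation}\label{eq:sgd}
x_1=\theta_1,\qquad x_{t+1}=x_t-\eta\,h_{t-1}\,g_t .
\end{equation}
We prove that $\|\theta_t-x_t\|=\mathcal{O}(\eta)$, uniformly in $t$, for every bounded sequence of gradients (Lemma~\ref{lem:track}). The step size in \eqref{eq:sgd} is a scalar fixed before $g_t$ is drawn, so the convergence theorem (Theorem~\ref{thm:main}) follows as it does for SGD. The complete proof is Appendices~\ref{app:lemmas} and~\ref{app:main}. The only fact it takes from optimization theory is the quadratic upper bound for smooth functions.

\section{Related work}

\paragraph{Error Feedback and Perturbed Iterates.}
Studying an algorithm through a nearby SGD sequence is the perturbed iterate method of \citet{mania2017}. It was applied to error feedback by \citet{stich2018}, \citet{karimireddy2019} and \citet{stich2019}, and our descent step is the standard one from this line of work. More recently, \citet{moayedikia2026} bounded the buffer of a related compressed-momentum recursion, without preconditioning.

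\paragraph{Analyses of Adaptive Methods.}
The proofs for Comp-AMS \citep{li2022} and MicroAdam \citep{modoranu2024} precede the one for LDAdam, and likewise carry the increments of the preconditioner through the descent inequality. For uncompressed AMSGrad, \citet{alacaoglu2020} simplified the analysis in a different way, by dispensing with the auxiliary sequence. It is known that delaying an adaptive step size by one iteration removes its correlation with the noise \citep{li2019,savarese2019}. Those papers put the delay in the algorithm, whereas we put it only in the comparison sequence.

\paragraph{Comparison with the Original Proof.}
The closest work is \citet{robert2025}, which contains the only earlier proof of the theorem known to us. Our Lemma~\ref{lem:states} reproves, in condensed form, the pathwise bounds of their Lemmas~1 and~4 and the ordering of spectra behind their Lemma~3. The new step is Lemma~\ref{lem:track}. It makes the following parts of their argument unnecessary: (1) the estimates of the buffers in mean square; (2) the completion of the preconditioner to a full-rank matrix, and the separate bounds on its increments and squared increments; (3) the four-term decomposition of the descent inequality, together with the corrections for dependence on the current gradient.

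\section{The LDAdam Algorithm}

Algorithm~\ref{alg} is the analytical form of LDAdam, for which \citet[Algorithm~3]{robert2025} prove their guarantees.\footnote{The combined listing in their main text writes $\hat m_{t-1}$ in the definition of $B_t$. Their analytical listing and their proof use $m_{t-1}$, and so do we. Neither proof concerns the practical variant, which omits the maximum in line~\ref{l:max}.}
Squares, absolute values and maxima act entrywise. In particular, $R_t^2$ is the entrywise square of $R_t$. We write $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$, with $\hat m_0=\hat v_0=0$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices.

\begin{algorithm}[ht]
\caption{LDAdam, analytical form \citep{robert2025}}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\theta_1\in\R^d$; $\eta,\epsilon>0$; $\beta_1,\beta_2,q_r\in[0,1)$; rank $r$
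\Statex \textbf{Initialization:} $\xi_1=0\in\R^d$; $m_0=v_0=\tilde v_0=0\in\R^r$; $\U_0=0\in\R^{d\times r}$
\For{$t=1,\dots,T$}
\State Draw a stochastic gradient $g_t$ at $\theta_t$
\State $A_t=g_t+\xi_t$, \quad $B_t=\beta_1\U_{t-1}m_{t-1}+(1-\beta_1)A_t$ \label{l:B}
\State Choose $\U_t\in\R^{d\times r}$ with $\U_t^\top\U_t=I$ and $\|(I-\U_t\U_t^\top)B_t\|\le q_r\|B_t\|$ \label{l:U}
\State $R_t=\U_t^\top\U_{t-1}$, \quad $a_t=\U_t^\top A_t$, \quad $m_t=\beta_1R_tm_{t-1}+(1-\beta_1)a_t$ \label{l:m}
\State $v_{t-1/2}=(1-\beta_2^{t-1})\,\bigl|R_t^2(\hat v_{t-1}-\hat m_{t-1}^2)+(R_t\hat m_{t-1})^2\bigr|$ \label{l:v}
\State $v_t=\beta_2v_{t-1/2}+(1-\beta_2)a_t^2$, \quad $\tilde v_t=\max(v_t,\|\tilde v_{t-1}\|_\infty)$ \label{l:max}
\State $D_t=\mathrm{Diag}(\tilde v_t+\epsilon)^{-1/2}$, \quad $u_t=\U_tD_tm_t$, \quad $\theta_{t+1}=\theta_t-\eta u_t$
\State $\xi_{t+1}=(A_t-\U_ta_t)+\frac{\beta_1}{1-\beta_1}(\U_{t-1}m_{t-1}-\U_tR_tm_{t-1})$ \label{l:xi}
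\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Guarantees}

\paragraph{Analytical Overview.}
The scalar used in \eqref{eq:sgd} is
\[
h_t:=(\|\tilde v_t\|_\infty+\epsilon)^{-1/2},\qquad\text{so that } h_0=1/\sqrt\epsilon .
\]
Two facts keep $x_t$ close to $\theta_t$. First, momentum and error feedback together act as one bounded buffer, which holds the part of past gradients not yet applied. Second, line~\ref{l:max} confines the spectrum of $D_t$ to $[h_t,h_{t-1}]$. Replacing $D_t$ by $h_{t-1}$ therefore costs a multiple of $h_{t-1}-h_t$, and these differences add up to at most $h_0$ over the entire run.

\paragraph{Smooth Non-convex Objectives.}
Let $\E_t$ denote expectation conditional on everything that precedes the draw of $g_t$. The choice of $\U_t$ may depend on $g_t$. The assumptions are those of \citet{robert2025}.

\begin{assumption}[Smoothness and lower bound]\label{a:smooth}
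The gradient of $f\colon\R^d\to\R$ is $L$-Lipschitz, and $f\ge f^*$ for some $f^*\in\R$.
\end{assumption}

\begin{assumption}[Unbiased, bounded gradients]\label{a:grad}
Each $g_t$ satisfies $\E_t[g_t]=\nabla f(\theta_t)$ and $\|g_t\|\le G$.
\end{assumption}

\begin{assumption}[Variance]\label{a:var}
Each $g_t$ satisfies $\E\|g_t-\nabla f(\theta_t)\|^2\le\sigma^2$.
\end{assumption}

Put $\Delta:=f(\theta_1)-f^*$ and $K:=\frac{1}{(1-\beta_1)(1-q_r)}$. Written in terms of $K$, the constants of the original theorem are
\[
C_0=\sqrt{\frac{1+\beta_2}{1-\beta_2}(1+q_rK)^2G^2+\epsilon},\qquad
C_2=\bigl(\beta_1+(1-\beta_1)q_r^2\bigr)K^2,\qquad
\eta_0=\frac{\epsilon}{4LC_0\sqrt{1+C_2}} .
\]

\begin{theorem}[\bf Non-convex rate]\label{thm:main}
Under Assumptions~\ref{a:smooth}--\ref{a:var}, Algorithm~\ref{alg} with any step size $\eta\le\sqrt\epsilon/(4L)$ satisfies
\begin{equation}\label{eq:general}
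\frac1T\sum_{t=1}^T\E\|\nabla f(\theta_t)\|^2
\le\frac{8C_0}{5}\left(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{2\epsilon}+\frac{\eta^2L^2K^2G^2}{\epsilon^{3/2}}\right).
\end{equation}
In particular, for $\eta=\min(\eta_0,1/\sqrt T)$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla f(\theta_t)\|^2
\le\frac{2C_0}{\sqrt T}\left(\Delta+\frac{L\sigma^2}{\epsilon}\right)
+\underbrace{\frac{2C_0}{T}\left(\frac{\Delta}{\eta_0}+\frac{L^2K^2G^2}{\epsilon^{3/2}}\right)}_{\mathcal{O}(G^3/T)} .
\end{equation}
\end{theorem}

\paragraph{Discussion.}
Inequality \eqref{eq:main} is Theorem~1 of \citet{robert2025}. As in that paper, $\mathcal{O}(\cdot)$ records the growth in $G$ and the decay in $T$ with the other parameters fixed, so $C_0$ and $1/\eta_0$ are $\mathcal{O}(G)$. Inequality \eqref{eq:general} has smaller leading constants, and its range of step sizes does not depend on $G$, the momentum or the compression. The proof is in Appendix~\ref{app:main}. The appendix of the original paper gives an explicit form of the $\mathcal{O}(G^3/T)$ term that is not comparable with the one in \eqref{eq:main}. For completeness, Appendix~\ref{app:explicit} derives that form from our lemmas as well.

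\paragraph{Objectives Satisfying the PL Condition.}
Since the comparison with SGD does not involve $f$, it can be reused under other hypotheses on the objective.

\begin{assumption}[Polyak--{\L}ojasiewicz]\label{a:pl}
There is $\mu>0$ with $\|\nabla f\|^2\ge2\mu(f-f^*)$ on $\R^d$.
\end{assumption}

\begin{theorem}[\bf PL rate]\label{thm:pl}
Under Assumptions~\ref{a:smooth}--\ref{a:pl}, Algorithm~\ref{alg} with any $\eta\le\sqrt\epsilon/(4L)$ satisfies
\[
\E f(\theta_{T+1})-f^*\le 2\Delta\exp\Bigl(-\frac{\eta\mu T}{C_0}\Bigr)+\frac{\eta LC_0\sigma^2}{\mu\epsilon}
+\Bigl(1+\frac{LC_0}{\mu\sqrt\epsilon}\Bigr)\frac{\eta^2LK^2G^2}{\epsilon}.
\]
\end{theorem}

\paragraph{Discussion.}
Theorem~2 of \citet{robert2025} takes $\eta=\min(\bar\eta,\frac{2C_0\log T}{\mu T})$ for a constant $\bar\eta\le\sqrt\epsilon/(16L)$. With this choice our bound is
$\frac{\log T}{T}\cdot\frac{2LC_0^2\sigma^2}{\mu^2\epsilon}+\mathcal{O}(\frac{\log^2T}{T^2})$.
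The variance term is the same as theirs. Their other leading term, of order $G^3\log T/T$, is absent, so our bound is smaller for large $T$. In exchange, the coefficient of $\log^2T/T^2$ grows as $G^5$ where theirs grows as $G^4$. The proof is in Appendix~\ref{app:pl}.

\section{Discussion}

The analytical form of LDAdam converges because it never moves more than $\mathcal{O}(\eta)$ away from an SGD recursion with scalar step sizes. This also shows what the guarantee leaves unexplained. The uniform maximum in line~\ref{l:max} makes the preconditioner a scalar up to a summable error, so the theorem cannot account for a lasting benefit of coordinate-wise adaptivity. An analysis of the practical variant would need another idea.

\appendix

\section{Deferred Proofs}

\subsection{Key Lemmas}\label{app:lemmas}

Both lemmas are deterministic, and all they require of the gradients is $\|g_t\|\le G$. Set
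\[
P_t:=\U_t\U_t^\top,\qquad b_t:=\frac{B_t}{1-\beta_1},\qquad e_t:=b_t-(1-\beta_1)P_tb_t,\qquad e_0:=0 .
\]
Lines~\ref{l:m} and~\ref{l:xi} say that $m_t=(1-\beta_1)\U_t^\top b_t$ and $\xi_{t+1}=(I-P_t)b_t$. Line~\ref{l:B} then gives $b_1=g_1$ and $b_{t+1}=\beta_1P_tb_t+(I-P_t)b_t+g_{t+1}$. Also, $e_t=\beta_1b_t+(1-\beta_1)(I-P_t)b_t$, and line~\ref{l:U} bounds the last term. Thus
\begin{equation}\label{eq:buffer}
b_t=e_{t-1}+g_t,\qquad \|e_t\|\le\bigl(\beta_1+(1-\beta_1)q_r\bigr)\|b_t\|=\Bigl(1-\frac1K\Bigr)\|b_t\| .
\end{equation}

\begin{lemma}[Bounded states]\label{lem:states}
For all $t\ge1$ we have $\|b_t\|\le KG$, \ $h_tI\preceq D_t\preceq h_{t-1}I$, \ and $h_t\ge1/C_0$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:buffer} by induction. The second holds because every entry of $\tilde v_t$ lies between $\|\tilde v_{t-1}\|_\infty$ and $\|\tilde v_t\|_\infty$.

For the third, let $S:=(1+q_rK)G$, so that $\|a_t\|\le\|g_t\|+\|\xi_t\|\le S$. As $\|R_t\|\le1$, induction on line~\ref{l:m} gives $\|m_t\|\le(1-\beta_1^t)S$, that is, $\|\hat m_t\|\le S$. The matrix $R_t^2$ is nonnegative with row sums at most $1$. Hence $R_t^2\hat m_{t-1}^2$ and $(R_t\hat m_{t-1})^2$ both have entries in $[0,S^2]$, and lines~\ref{l:v} and~\ref{l:max} yield
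\[
\|v_{t-1/2}\|_\infty\le\|v_{t-1}\|_\infty+S^2,\qquad \|v_t\|_\infty\le\beta_2\|v_{t-1}\|_\infty+S^2 .
\]
Therefore $\|\tilde v_t\|_\infty=\max_{s\le t}\|v_s\|_\infty\le S^2/(1-\beta_2)\le C_0^2-\epsilon$.
\end{proof}

\begin{lemma}[LDAdam tracks SGD]\label{lem:track}
The sequence \eqref{eq:sgd} satisfies $\|\theta_t-x_t\|\le\eta KG/\sqrt\epsilon$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Since $u_t=(1-\beta_1)\U_tD_t\U_t^\top b_t$, we have
\[
u_t+h_te_t=H_tb_t,\qquad\text{where}\quad H_t:=h_tI+(1-\beta_1)\,\U_t(D_t-h_tI)\,\U_t^\top .
\]
By Lemma~\ref{lem:states}, $h_tI\preceq H_t\preceq h_{t-1}I$. Setting $w_t:=(h_{t-1}I-H_t)b_t$ and using $b_t=e_{t-1}+g_t$, we get
\begin{equation}\label{eq:telescope}
h_{t-1}g_t-u_t=h_te_t-h_{t-1}e_{t-1}+w_t,\qquad \|w_t\|\le(h_{t-1}-h_t)KG .
\end{equation}
The left-hand side is the increment of $(\theta_t-x_t)/\eta$. Summing, and using $\|e_t\|\le KG$,
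\[
\|\theta_{t+1}-x_{t+1}\|=\eta\,\Bigl\|h_te_t+\sum_{s=1}^tw_s\Bigr\|
\le\eta\bigl(h_t+(h_0-h_t)\bigr)KG=\frac{\eta KG}{\sqrt\epsilon}. \qedhere
\]
\end{proof}

\subsection{Non-convex Analysis}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\nabla_t:=\nabla f(\theta_t)$ and $\gamma_t:=\eta h_{t-1}$. By Lemma~\ref{lem:states}, $\eta/C_0\le\gamma_t\le\eta/\sqrt\epsilon\le1/(4L)$. Both $x_t$ and $\gamma_t$ are determined before $g_t$ is drawn, so smoothness and unbiasedness give
\begin{equation}\label{eq:smooth}
\E_tf(x_t-\gamma_tg_t)\le f(x_t)-\gamma_t\langle\nabla f(x_t),\nabla_t\rangle
+\frac{L\gamma_t^2}{2}\Bigl(\|\nabla_t\|^2+\E_t\|g_t-\nabla_t\|^2\Bigr).
\end{equation}
Here $L\gamma_t^2/2\le\gamma_t/8$, and
\[
\langle\nabla f(x_t),\nabla_t\rangle\ge\|\nabla_t\|^2-L\|x_t-\theta_t\|\,\|\nabla_t\|\ge\tfrac34\|\nabla_t\|^2-L^2\|x_t-\theta_t\|^2 .
\]
Insert these two estimates, then the bounds on $\gamma_t$, and take expectations:
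\begin{equation}\label{eq:descent}
\E f(x_t-\gamma_tg_t)\le\E f(x_t)-\frac{5\eta}{8C_0}\E\|\nabla_t\|^2+\frac{\eta^2L\sigma^2}{2\epsilon}+\frac{\eta L^2}{\sqrt\epsilon}\E\|x_t-\theta_t\|^2 .
\end{equation}
The left-hand side is $\E f(x_{t+1})$, and by Lemma~\ref{lem:track} the last term is at most $\eta^3L^2K^2G^2/\epsilon^{3/2}$. Summing over $t\le T$, with $x_1=\theta_1$ and $f(x_{T+1})\ge f^*$, proves \eqref{eq:general}.

The step size $\eta=\min(\eta_0,1/\sqrt T)$ is admissible because $C_0\ge\sqrt\epsilon$. It satisfies $\eta\le\frac1{\sqrt T}$ and $\frac1{\eta T}\le\frac1{\sqrt T}+\frac1{\eta_0T}$, so \eqref{eq:general} implies \eqref{eq:main}.
\end{proof}

\section{Additional Results}

The proof of Theorem~\ref{thm:main} does not use this section.

\subsection{Analysis Under the PL Condition}\label{app:pl}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Smoothness gives $f^*\le f(x-\frac1L\nabla f(x))\le f(x)-\frac1{2L}\|\nabla f(x)\|^2$. In particular $\mu\le L$, apart from the trivial case $f\equiv f^*$, and so $\eta\mu/C_0\le1/4$. Let $\delta:=\eta KG/\sqrt\epsilon$ and $F_t:=\E f(x_t)-f^*$. By Lemma~\ref{lem:track} and Assumption~\ref{a:pl},
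\[
2\langle\nabla f(x_t),\nabla_t\rangle=\|\nabla f(x_t)\|^2+\|\nabla_t\|^2-\|\nabla f(x_t)-\nabla_t\|^2
\ge2\mu(f(x_t)-f^*)+\|\nabla_t\|^2-L^2\delta^2 .
\]
After substitution in \eqref{eq:smooth} the coefficient of $\|\nabla_t\|^2$ is negative, and dropping that term leaves
$F_{t+1}\le(1-\frac{\eta\mu}{C_0})F_t+\frac{\eta^2L\sigma^2}{2\epsilon}+\frac{\eta L^2\delta^2}{2\sqrt\epsilon}$. Hence
\[
F_{T+1}\le\Delta\exp\Bigl(-\frac{\eta\mu T}{C_0}\Bigr)+\frac{C_0}{2\mu}\left(\frac{\eta L\sigma^2}{\epsilon}+\frac{L^2\delta^2}{\sqrt\epsilon}\right).
\]
Finally, $f(\theta_t)\le f(x_t)+\delta\|\nabla f(x_t)\|+\frac L2\delta^2\le f(x_t)+\frac1{2L}\|\nabla f(x_t)\|^2+L\delta^2$. Together with the first inequality of the proof, this gives $\E f(\theta_{T+1})-f^*\le2F_{T+1}+L\delta^2$, which is the claim.
\end{proof}

\subsection{The Original Lower-Order Terms}\label{app:explicit}

\begin{proposition}\label{prop}
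Under Assumptions~\ref{a:smooth}--\ref{a:var}, Algorithm~\ref{alg} with $\eta=\min(\eta_0,1/\sqrt T)$ also satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\theta_t)\|^2
\le\frac{2C_0}{\sqrt T}\left(\Delta+\frac{L\sigma^2}{2\epsilon}\right)
+\frac{2C_0}{T}\left(\frac{\Delta}{\eta_0}+\frac{L^2C_2\sigma^2}{\epsilon^{3/2}}+\frac{2KG^2}{\sqrt\epsilon}\right).
\]
\end{proposition}

Each term is at most its counterpart in the explicit bound of \citet[Theorem~3]{robert2025}, because their constant $C_1$ equals $K-1$ and $C_0\ge\sqrt\epsilon$. Their term of order $T^{-3/2}$ is not needed.

\begin{proof}
We add the errors $w_t$ back into the comparison sequence. Let $y_t:=\theta_t-\gamma_te_{t-1}$. Then $y_1=\theta_1$, and $y_{t+1}=y_t-\gamma_tg_t+\eta w_t$ by \eqref{eq:telescope}. Since $y_t$ is determined before $g_t$ is drawn, \eqref{eq:descent} holds with $y_t$ in place of $x_t$. Convexity of the square gives $(K-1)^2=(\beta_1+(1-\beta_1)q_r)^2K^2\le C_2$. Hence $K\le2\sqrt{1+C_2}$, and $\eta\le\eta_0$ implies $2\eta K/\sqrt\epsilon\le1/L$.

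The segment from $y_t-\gamma_tg_t=\theta_t-\gamma_tb_t$ to $y_{t+1}$ lies within distance $2\eta KG/\sqrt\epsilon\le G/L$ of $\theta_t$. As $\|\nabla_t\|=\|\E_tg_t\|\le G$, we have $\|\nabla f\|\le2G$ on this segment, so
\[
\sum_{t=1}^T\bigl(f(y_{t+1})-f(y_t-\gamma_tg_t)\bigr)\le2\eta G\sum_{t=1}^T\|w_t\|\le\frac{2\eta KG^2}{\sqrt\epsilon}.
\]
Next, let $Q:=\sum_{t=1}^T\E\|\nabla_t\|^2$, and for a random sequence $z$ let $N(z):=(\sum_{t=1}^T\E\|z_t\|^2)^{1/2}$. By \eqref{eq:buffer}, $e_0=0$ and the triangle inequality, $N(e)\le(1-\frac1K)(N(e)+N(g))$. Thus $N(e)^2\le(K-1)^2N(g)^2\le C_2(Q+T\sigma^2)$, and
\[
\sum_{t=1}^T\E\|y_t-\theta_t\|^2\le\frac{\eta^2C_2}{\epsilon}(Q+T\sigma^2).
\]
Summing \eqref{eq:descent} with these two estimates gives
\[
\eta\left(\frac{5}{8C_0}-\frac{\eta^2L^2C_2}{\epsilon^{3/2}}\right)Q
\le\Delta+\frac{T\eta^2L\sigma^2}{2\epsilon}+\frac{T\eta^3L^2C_2\sigma^2}{\epsilon^{3/2}}+\frac{2\eta KG^2}{\sqrt\epsilon}.
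\]
Since $\eta\le\eta_0$, we have $\eta^2L^2C_2/\epsilon^{3/2}\le\sqrt\epsilon/(16C_0^2)\le1/(16C_0)$, so the left-hand side is at least $\eta Q/(2C_0)$. Divide by $\eta T/(2C_0)$ and substitute $\eta$ as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
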